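\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\operatorname{ind}}

\title{Multiscale Graphons: the Limits of Edge Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphon of a line graph records only the hubs of the original graph. We study a richer observation: sample $k$ edges uniformly and keep the subgraph induced by their ends. We determine all limits of these samples, for graph sequences of arbitrary density. A random graph model is such a limit exactly when it is local, repeats no edge, and has a symmetry that we call the \textit{switching property}. Equivalently, it is generated by an explicit object, a \textit{multiscale graphon}. Graphons, integrable graphexes, line graph limits and their mixtures all give special cases. Convergence of edge samples is equivalent to convergence of all subgraph counts, each normalized by its largest possible order for the given number of edges. As consequences, we obtain an edge version of the Lov\'asz--Szegedy characterization of limiting subgraph densities, and a convergent hierarchy of finite bounds for extremal problems with a given number of edges. The characterization fails for 3-uniform hypergraphs.
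\end{abstract}

\section{Introduction}\label{sec:intro}

This paper describes everything that a large graph can look like from a bounded number of random edges. For random vertices the corresponding question is answered by the theory of graphons, in which every sparse sequence converges to zero. Kandanaarachchi and Ong (2024) proposed to pass first to the line graph $L(G)$, whose vertices are the edges of $G$. They showed that $L(G_n)$ is dense exactly when $\sum_v(\deg v)^2$ has order $m^2$, where $m$ is the number of edges. However, the limit $U$ of the line graphs is always a union of cliques (Janson 2016), and it vanishes whenever $G_n$ is dense. They asked which transformations of a graph reveal new limiting structure, and how their mixtures of stars and dense graphs are related to graphexes.

We start from the fact that the line graph forgets the edges running \emph{between} two given edges. If each pair of oriented edges is coloured by the subgraph its ends induce, we obtain a dense coloured structure for every $G$. Sampling its vertices means sampling edges of $G$ and taking the induced subgraph. Subsequential limits then exist by compactness, and the problem is to say which limits occur.

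One condition is clearly necessary. Given the induced subgraph, every way of covering it by $k$ edges is equally likely to be the one that was sampled. We call this the \emph{switching property}.

Our main result, Theorem~\ref{thm:main}, is that this symmetry is the only constraint beyond the independence and distinctness of the sampled edges. It also forces a rigid structure. Each vertex receives a scale $s\in[-1,1]$, and one may think of a vertex of scale $s$ as lying in a class of about $m^{(1-s)/2}$ vertices. Almost all edges join opposite scales. Two classes whose scales have negative sum appear non-adjacent. Two classes whose scales have positive sum may be joined in any way: these edges are few, but the sample sees them. We call the resulting object a \emph{multiscale graphon}. Table~\ref{tab:overview} gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Graph sequence & Multiscale graphon\\
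\midrule
Dense, with graphon $W$ & $W$ as a core at scale $0$\\
Stars, with line graph limit $U$ & hubs at scale $1$, leaves at scale $-1$\\
Disjoint $(U,W)$-mixtures & both of the above\\
Graphex process $(W,S,I)$ & $W$ at scale $0$, with $S$ and $I$ as dust\\
$i\sim j$ if $ij\le n$ & dust on a continuum of scales\\
Paths and cycles & dust with no further adjacencies\\
\bottomrule
\end{tabular}
\caption{Limits computed in Section~\ref{sec:examples}. Core, dust and hubs are defined in Section~\ref{sec:objects}.}
\label{tab:overview}
\end{table}

This is the analogue for edge sampling of the theorem of Lov\'asz and Szegedy (2006), and it needs no assumption on density or degrees. A statement of this kind is not automatic. For neighbourhood sampling it is the Aldous--Lyons conjecture, which is false (Bowen, Chapman, Lubotzky and Vidick 2024; Bowen, Chapman and Vidick 2025). It also fails for edge sampling in 3-uniform hypergraphs (Proposition~\ref{prop:hyper}).

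Our second result, Theorem~\ref{thm:count}, shows that the limit determines the normalized count of every subgraph. This includes odd cycles, whose normalization is a fractional power of $m$, so the limit also determines the spectrum at scale $\sqrt m$.

Section~\ref{sec:prelim} gives background and Section~\ref{sec:objects} states the two theorems. Sections~\ref{sec:structure}--\ref{sec:count} prove them. Section~\ref{sec:consequences} derives consequences, and Section~\ref{sec:examples} treats line graphs, mixtures and graphexes.

\section{Notation and Preliminaries}\label{sec:prelim}

Graphs are simple. The graph $G$ has $m\ge1$ edges and $M=2m$ oriented edges. The letter $F$ denotes a graph without isolated vertices. We write $\hom(F,G)$ for the number of homomorphisms and $\ind(F,G)$ for the number of induced embeddings. A pair $e=(x,y)$ has \emph{tail} $x$, \emph{head} $y$ and reverse $\bar e=(y,x)$.

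\subsection{Edge samples}

For an index set $I$, call the symbols in $I^\pm=\{i^+,i^-:i\in I\}$ \emph{ends}. The ends $i^+$ and $i^-$ are \emph{partners}, and together they form edge $i$.

\begin{definition}[\bf Pattern]
A \emph{cover} of $F$ is a surjection $c:I^\pm\to V(F)$ with $c(i^+)c(i^-)\in E(F)$ for all $i$. A \emph{pattern} on $I$ is a pair $(F,c)$, up to isomorphism. Equivalently, it is an array that records whether any two ends are non-adjacent, adjacent or equal, with entries $0$, $1$ or $\mathsf e$.
\end{definition}

The \emph{edge sample} $\bS_k(G)$ is the pattern on $[k]$ induced by $k$ independent uniform oriented edges of $G$. Thus
\begin{equation}\label{eq:sample}
P[\bS_k(G)=(F,c)]=\frac{\ind(F,G)}{M^k}\,.
\end{equation}
A \emph{model} $\bS$ is a random pattern on $\mathbb N$, and $\bS_k$ is its restriction to $[k]$. We write $G_n\to\bS$ if $m\to\infty$ and $\bS_k(G_n)\to\bS_k$ in law for every $k$. Every sequence with $m\to\infty$ has a convergent subsequence.

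\begin{definition}[\bf Switching property]
A model has the \emph{switching property} if, for all $k$ and $F$, the probability $P[\bS_k=(F,c)]$ does not depend on the cover $c$. It is \emph{local} if its restrictions to disjoint index sets are independent. It is \emph{simple} if edges $1$ and $2$ are almost surely different as unordered pairs.
\end{definition}

The switching property implies invariance under permuting and reversing edges.

\subsection{Subgraph counts}

Let $\rho^*(F)$ be the fractional edge cover number of $F$. Then $\hom(F,G)\le M^{\rho^*(F)}$, and the exponent is best possible (Alon 1981; Friedgut and Kahn 1998). We therefore put
\[
\tau(F,G)=\frac{\hom(F,G)}{M^{\rho^*(F)}}\,.
\]
We use the half-integrality of fractional edge covers in the following form.

\begin{lemma}[see Schrijver 2003, Chapter 30]\label{lem:half}
Every $F$ has a spanning subgraph whose components are stars, with $k$ edges in total, and odd cycles, with $q$ vertices in total, such that $k+q/2=\rho^*(F)$.
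\end{lemma}

\subsection{Conditional independence}

\begin{lemma}[Kallenberg 2005, Lemma 1.3]\label{lem:contract}
Let $A,V,V'$ be random elements such that $(A,V)$ and $(A,V')$ have the same law and $\sigma(V)\subseteq\sigma(V')$. Then $A$ and $V'$ are conditionally independent given $V$.
\end{lemma}

\subsection{Related work}

\subsubsection{Limits of sparse graphs}

Graphexes (Caron and Fox 2017; Veitch and Roy 2015; Borgs et al.\ 2018) are the limits obtained by keeping each vertex with probability of order $m^{-1/2}$ (Borgs et al.\ 2019). That sample misses all vertices of degree much larger than $\sqrt m$, even when they meet almost every edge.

Sampling edges without the adjacencies between them leads to edge-exchangeable graphs (Crane and Dempsey 2018; Orbanz 2017) and to grapheurs (Levin and Chandrasekaran 2025). For simple graphs these limits, like $U$, detect only stars. Induced edge sampling is used in network analysis (Ahmed et al.\ 2014), but we know of no earlier description of its limits.

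\subsubsection{Extremal problems with a given number of edges}

Kuang et al.\ (2026) proved Alon's conjecture that the normalized maximum number of copies of $F$ in a graph with $m$ edges converges. They and Zeng (2026) use blow-ups whose classes grow at different rates, as we do in Section~\ref{sec:realize}. Their results concern maxima of non-induced counts and of nonnegative combinations of them. We determine the whole joint range of all counts.

Chao et al.\ (2025) study the induced problem, called edge inducibility. Their locally directed graphs are our patterns with distinct ends, and their lower bounds come from the acyclic ones. This is the closest precursor of our scale function, and it corresponds to a multiscale graphon consisting only of dust.

\subsubsection{Methods}

Lemma~\ref{lem:types} follows a standard proof of the Aldous--Hoover theorem (Kallenberg 2005; Austin 2008). Lemma~\ref{lem:components} is a decomposition into strong components, of the kind studied for directed graph limits by Th\"ornblad (2016) and by Hladk\'y and Savick\'y (2025). That invariance around cycles forces a density to factorize is familiar from entropic optimal transport (Bernton et al.\ 2022). We prove the versions we need.

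\section{Multiscale graphons}\label{sec:objects}

All spaces are standard Borel and all functions are measurable.

\begin{definition}[\bf Multiscale graphon]\label{def:msg}
A \emph{multiscale graphon} $\bW$ consists of the following.
\begin{enumerate}
\item A $\sigma$-finite space $(X,\mu)$, the \emph{core}, and a finite measure space $(Y,\nu)$, the \emph{dust}, with a measure-preserving involution $y\mapsto\bar y$. Put $\Omega=X\sqcup Y$.
\item A \emph{scale} $s:\Omega\to[-1,1]$ that takes countably many values on $X$ and satisfies $s(\bar y)=-s(y)\in(-1,1)$ on $Y$. The set $\cH=\{s=1\}$ of \emph{hubs} is countable, and $\mu$ is counting measure on it.
\item A symmetric $W:\Omega^2\to[0,1]$. It vanishes at $(x,x')$ if $s(x)+s(x')<0$, and also if $s(x)+s(x')=0$ and $x$ or $x'$ is dust. For a hub $h$, the function $W(h,\cdot)$ is $\{0,1\}$-valued and $W(h,h)=0$.
\item For $x\in\Omega$ and $y\in Y$ with $s(x)>|s(y)|$, a number $T(x,y)=T(x,\bar y)$ with
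\[
\max\{0,W(x,y)+W(x,\bar y)-1\}\le T(x,y)\le\min\{W(x,y),W(x,\bar y)\}\,.
\]
\end{enumerate}
Let $W_0=W\one_{\{s(x)+s(x')=0\}}$ on $X^2$. The \emph{edge measure} $\eta$ is the sum of $W_0\,d\mu^2$ and the image of $\nu$ under $y\mapsto(y,\bar y)$. We require $\eta(\Omega^2)=1$.
\end{definition}

\begin{definition}[\bf Sampling rule]\label{def:rule}
To generate the model $\bS(\bW)$, place edges $1,2,\ldots$ independently according to $\eta$. Identify ends placed at the same hub, and no others. Join ends of different edges, placed at $x$ and $x'$, with probability $W(x,x')$. These choices are independent, with one exception. If an edge is placed at $(y,\bar y)$ in the dust, and an end of another edge is placed at $x$ with $s(x)>|s(y)|$, then the two choices between them are made jointly, so that both succeed with probability $T(x,y)$.
\end{definition}

No choice belongs to two exceptional pairs, because $s(x)>|s(y)|$ and $s(y)>|s(x)|$ cannot both hold. The kernel $T$ allows the two ends of a dust edge to have correlated neighbourhoods.

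\begin{theorem}\label{thm:main}
For a model $\bS$ the following are equivalent.
\begin{enumerate}
\item[(a)] $G_n\to\bS$ for some graph sequence.
\item[(b)] $\bS$ is local, simple and has the switching property.
\item[(c)] $\bS$ has the law of $\bS(\bW)$ for a multiscale graphon $\bW$.
\end{enumerate}
In this case $G_n$ can be chosen with exactly $n$ edges. A simple model with the switching property that is not local is a mixture of models $\bS(\bW)$.
\end{theorem}

The implication (a)$\Rightarrow$(b) follows from \eqref{eq:sample}, because the sampled edges are independent and two of them coincide with probability $1/m$. We prove (b)$\Rightarrow$(c) in Section~\ref{sec:structure} and (c)$\Rightarrow$(a) in Section~\ref{sec:realize}. We abbreviate $G_n\to\bS(\bW)$ to $G_n\to\bW$.

To count $F$ in $\bW$, decompose it as in Lemma~\ref{lem:half}, and let $X_0=X\cap\{s=0\}$. Place the $k$ star edges in $\Omega^2$ and the $q$ cycle vertices in $X_0$, treating the latter as ends of separate edges. Consider the probability that the sampling rule identifies the copies of each star centre and creates all remaining edges of $F$. Its integral with respect to $\eta^k\times(\mu|_{X_0})^q$ is denoted by $\tau(F,\bW)$.

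\begin{theorem}\label{thm:count}
A sequence $\{G_n\}_n$ with $m\to\infty$ converges if and only if $\tau(F,G_n)$ converges for every $F$. If $G_n\to\bW$, then $\tau(F,G_n)\to\tau(F,\bW)$, and $\ind(F,G_n)/M^{\rho^*(F)}$ also converges.
\end{theorem}

In particular, $\tau(F,\bW)$ does not depend on the decomposition of $F$.

\section{The switching property forces a multiscale graphon}\label{sec:structure}

In this section $\bS$ is a simple model with the switching property. We first attach a latent type to each end. We then use switching at hubs and around alternating cycles to determine the law of the types.

\subsection{Types}

Index the model by $R\sqcup\mathbb N$, where $R$ is a countably infinite set of \emph{reference} edges, and let $Z$ be the pattern on $R$. The \emph{type} of an end $a\in\mathbb N^\pm$ is its vector $x_a\in\{0,1,\mathsf e\}^{R^\pm}$ of entries against the reference ends. Let $\xi_i=(x_{i^+},x_{i^-})$, and let $B_{ij}$ be the $2\times2$ block of entries between edges $i$ and $j$, with rows indexed by $i^\pm$.

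\begin{lemma}\label{lem:types}
For almost every $Z$, the following hold conditionally on $Z$.
\begin{enumerate}
\item The $\xi_i$ are independent, with a common symmetric law $\zeta$. Denote its marginal by $\pi$.
\item Given all $\xi_i$, the blocks $B_{ij}$ with $i<j$ are independent, with laws $K(\xi_i,\xi_j)$.
\item Under $K(e,f)$, the row of an end of $e$ of type $x$ has a law $K_1(x,f)$. Two ends of types $x,x'$ in different edges are adjacent with a probability $W(x,x')$, where $W$ is symmetric.
\item On the event $\bS_k=(F,c)$, the joint subprobability law of the types of the vertices of $F$ does not depend on $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:contract} three times. Each time $A$ involves only finitely many reference edges, and $V'$ is defined like $V$ with $R$ enlarged to a set $R'$. A bijection $R\to R'$ fixing those finitely many edges shows that $(A,V)$ and $(A,V')$ have the same law.

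For (1), let $A$ consist of finitely many coordinates of $\xi_i$, let $V=Z$, and let $R'$ contain all indices except $i$. For (2), let $A=B_{ij}$ and $V=(Z,\xi_i,\xi_j)$, and let $R'$ contain all indices except $i,j$. Invariance under permutations and reversals shows that the conditional laws do not depend on the indices and are symmetric.

For (3), let $A$ consist of finitely many coordinates of $x_{1^-}$, let $V=(Z,x_{1^+})$, and let $R'=R\cup\{2\}$. Then, given $V$, the type $x_{1^-}$ is independent of the pair formed by $\xi_2$ and the row of $1^+$ in $B_{12}$. This gives $K_1$. The probability that the tails of $e$ and $f$ are adjacent thus does not depend on the head of $e$, nor, by symmetry, on the head of $f$. Since $e$ and $f$ are independent, it is almost everywhere a function of the two tails.

For (4), apply the switching property on $J\cup[k]$ for finite $J\subset R$, changing the cover only on $[k]$. This shows that the joint law of $Z$ and the types does not depend on $c$. There are countably many such identities, so they hold conditionally on almost every $Z$.
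\end{proof}

Fix such a $Z$, for which the other almost sure statements below also hold. We will show that the conditional law of the pattern on $\mathbb N$ is that of some $\bS(\bW)$. This proves the statement about mixtures in Theorem~\ref{thm:main}. If $\bS$ is local, that pattern is independent of $Z$, and we obtain (b)$\Rightarrow$(c).

\subsection{Hubs}

Call a type a \emph{hub} if it has an entry $\mathsf e$. An end of such a type is a vertex of $Z$, so only countably many hubs occur. Let $\cH$ be the set of hubs with positive $\pi$-measure.

The indicators that $1^+$ is an end of edge $j$, for $j\ne1$, are exchangeable. By de Finetti's theorem, almost surely they all vanish if they vanish on $R$. Hence two ends are equal exactly when their types are the same hub. For $h\in\cH$ we may take $W(h,y)\in\{0,1\}$, because adjacency to $h$ can be read from the type $y$.

\begin{lemma}\label{lem:hubs}
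We have $\zeta(\cH^2)=0$. There is a $\sigma$-finite measure $\mu_-$ on non-hub types such that $\zeta(\{h\}\times dy)=W(h,y)\mu_-(dy)$ for all $h\in\cH$. Almost surely, the partner of a hub is adjacent only to hubs.
\end{lemma}

\begin{proof}
An atom of $\zeta$ in $\cH^2$ would repeat an edge with positive probability, which proves the first claim.

Consider the patterns on $[3]$ in which $3^+=1^+$ and $3^-$ is adjacent to $2^+$. Moving $3^+$ to the vertex $2^+$ gives another cover of the same graph. This is a bijection onto the patterns in which $3^+=2^+$ and $3^-$ is adjacent to $1^+$. In the latter patterns $2^+$ is almost surely a hub. By Lemma~\ref{lem:types}(4) the same holds in the former, which proves the last claim.

Prescribing $x_{1^+}=h$ and $x_{2^+}=h'$ in the same switch, and cancelling $\pi(h)\pi(h')$, gives
\[
W(h',y)\,\zeta(\{h\}\times dy)=W(h,y)\,\zeta(\{h'\}\times dy)\,.
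\]
List the hubs as $h_1,h_2,\ldots$. On the set of non-hub types whose first adjacent hub is $h_j$, put $\mu_-(dy)=\zeta(\{h_j\}\times dy)$. The identity with $h'=h_j$ proves the second claim.
\end{proof}

\subsection{Alternating cycles}

Let $\zeta_0$ be the restriction of $\zeta$ to pairs of non-hubs, and write $\zeta_0(dx,dy)=\pi(dx)\zeta_0(dy\mid x)$. Define symmetric functions with values in $[0,1]$ by $Q_1=W$ and
\begin{align}
Q_{j+k}(x,y)&=\int Q_j(x,u)\,Q_k(v,y)\,\zeta_0(du,dv)\,,\label{eq:Q}\\
P_k(x,y)&=\iint Q_{k-1}(u,v)\,\zeta_0(du\mid x)\,\zeta_0(dv\mid y)\,.\notag
\end{align}
Both count paths of length $2k-1$ that alternate between sampled edges and other adjacencies. The paths counted by $P_k$ begin and end with sampled edges, and those counted by $Q_k$ do not. Put $Q=\sum_{k\ge3}2^{-k}Q_k$ and $P=\sum_{k\ge3}2^{-k}P_k$.

\begin{lemma}\label{lem:cycles}
The following identities hold.
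\begin{enumerate}
\item $Q\,d\zeta_0=WP\,d\pi^2$.
\item For $\pi^4$-almost every $(x,y,x',y')$,
\[
P(x,y)P(x',y')Q(x',y)Q(x,y')=Q(x,y)Q(x',y')P(x',y)P(x,y')\,.
\]
\item For $\zeta_0^2$-almost every $(e,f)$ with $Q(e)>0$, the two rows are independent under $K(e,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\ge3$. If edges $1,\ldots,k$ alternate with other adjacencies around a cycle of length $2k$, we can switch to the other perfect matching of the cycle. With indices modulo $k$, Lemma~\ref{lem:types} gives
\begin{equation}\label{eq:cycle}
\prod_{i=1}^k\zeta_0(dx_i,dy_i)\,W(y_i,x_{i+1})=\prod_{i=1}^k\zeta_0(dy_i,dx_{i+1})\,W(x_i,y_i)\,.
\end{equation}
The marginal on $(x_1,y_1)$ is $Q_k\,d\zeta_0=WP_k\,d\pi^2$. Summing over $k$ gives (1).

For (2), take a cycle cut by four vertices $x,y,x',y'$ into paths of lengths $2i-1$, $2j-1$, $2k-1$ and $2l-1$, the first of which starts with a sampled edge. On these four vertices the left side of \eqref{eq:cycle} has $\pi^4$-density $P_i(x,y)Q_j(y,x')P_k(x',y')Q_l(y',x)$. The right side has the same density with the letters $P$ and $Q$ interchanged. Sum over $i,j,k,l\ge3$ with weights $2^{-i-j-k-l}$.

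For (3), add an edge of type $f$, and prescribe the rows $\beta_1,\beta_2$ of $x_1,y_1$ against it. This multiplies the left side of \eqref{eq:cycle} by $K((x_1,y_1),f)(\beta_1,\beta_2)\,\zeta_0(df)$. After the switch $x_1$ and $y_1$ lie in different edges, so the right side is multiplied by $K_1(x_1,f)(\beta_1)\,K_1(y_1,f)(\beta_2)\,\zeta_0(df)$. Integrate out the other variables, sum over $k$, and compare with (1).
\end{proof}

\subsection{Scales and components}

For a type $x$, let $D(x)=\{(u,v):Q_k(v,x)>0\text{ for some }k\ge1\}$. Write $e\prec f$ if $e\in D(x)$, where $x$ is the tail of $f$. So $e\prec f$ says that an alternating path leads from $e$ to $f$, and it is equivalent to $\bar f\prec\bar e$. We compare the sets $D(x)$ modulo $\zeta_0$-null sets. We claim that
\begin{equation}\label{eq:trans}
D(x)\subseteq D(x')\quad\text{for every $x'$ and $\zeta_0$-almost every }(x,y)\in D(x')\,.
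\end{equation}
Indeed, fix $(u,v)\notin D(x')$. By \eqref{eq:Q}, the pairs $(x,y)\in D(x')$ with $(u,v)\in D(x)$ form a null set. Fubini's theorem now gives \eqref{eq:trans}. Define
\[
s(x,y)=\tfrac12\bigl(\zeta_0(D(x))-\zeta_0(D(y))\bigr)\,,
\]
so that $s(\bar e)=-s(e)$ and $|s|\le1/2$.

Divide the non-hub types into \emph{classes} according to the value of $D(x)$. A \emph{cell} is a product of two classes that has positive $\zeta_0$-measure. There are countably many cells, and $s$ is constant on each. A \emph{component} is a cell $C$ such that $e\prec f$ for almost all $e,f\in C$. The reverse $\bar C$ of a component is a component.

\begin{lemma}\label{lem:components}
For $\zeta_0^2$-almost every pair $e\prec f$, either $s(e)<s(f)$ or both lie in the same component.
\end{lemma}

\begin{proof}
Let $e=(x,y)$ and $f=(x',y')$. Applying \eqref{eq:trans} to $e\prec f$ and to $\bar f\prec\bar e$ gives $D(x)\subseteq D(x')$ and $D(y')\subseteq D(y)$. So $s(e)\le s(f)$, and equality forces $(D(x),D(y))=(D(x'),D(y'))$.

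These two pairs are independent samples from one finite measure on the separable space $L^1(\zeta_0)^2$. Up to a null set, they can agree only at an atom. So in the case of equality $e$ and $f$ lie in one cell $C$. The set $\{e:e\prec f\}$ is the same for all $f\in C$, and the set $\{f:e\prec f\}$ is the same for all $e\in C$. The indicator of $\prec$ on $C^2$ is therefore almost everywhere a function of $e$ alone, and also of $f$ alone. Hence it is almost everywhere constant, and cells that are not components contribute a null set of pairs.
\end{proof}

For a component $C$, let $X_C$ be the part of its tail class on which the tail marginal of $\zeta_0|_C$ has positive $\pi$-density. Then $C=X_C\times X_{\bar C}$ up to a $\zeta_0$-null set.

\begin{lemma}\label{lem:factor}
We have $Q>0$ $\zeta_0$-almost everywhere on each component. There are functions $a_C:X_C\to(0,\infty)$ such that, with $\mu_C=a_C\pi$,
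\[
\zeta_0|_C=W\,d(\mu_C\times\mu_{\bar C})\,.
\]
\end{lemma}

\begin{proof}
For almost all $e,f,g,g'\in C$ we have $e\prec g\prec g'\prec e$ and $g'\prec f$. By \eqref{eq:Q}, it follows that $Q>0$ both $\zeta_0$-almost everywhere on $C$ and $\pi^2$-almost everywhere on $X_C\times X_{\bar C}$. Put $r=P/Q$ on this rectangle. Lemma~\ref{lem:cycles} gives $d\zeta_0=Wr\,d\pi^2$ there, and
\[
r(x,y)\,r(x',y')=r(x,y')\,r(x',y)\quad\text{almost everywhere.}
\]
Since $\zeta_0(C)>0$, we can fix $(x',y')$ with $r(x',y')>0$ for which this holds for almost all $(x,y)$. Thus $r(x,y)=a(x)b(y)$. Both factors are positive almost everywhere, by the definition of $X_C$ and $X_{\bar C}$.

If $C\ne\bar C$, put $a_C=a$ and $a_{\bar C}=b$, treating each such pair of components once. If $C=\bar C$, the symmetry of $r$ makes $a$ and $b$ proportional, and we rescale them to be equal.
\end{proof}

\subsection{Assembling the limit}

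\begin{proof}[Proof of (b)$\Rightarrow$(c) in Theorem~\ref{thm:main}]
Let the core be the disjoint union of
\begin{itemize}
\item $\cH$ with counting measure, at scale $1$;
\item a copy $X_-$ of the non-hub types with measure $\mu_-$, at scale $-1$;
\item a copy of $(X_C,\mu_C)$ at scale $s(C)$, for each component $C$.
\end{itemize}
Let the dust be the set of pairs of non-hubs that lie in no component, with measure $\zeta_0$, reversal as its involution, and scale $s$. The type of a dust point is its tail.

Define $W$ through the types on pairs whose scales have positive sum, and on $\cH\times X_-$, $X_-\times\cH$ and each $X_C\times X_{\bar C}$. Put $W=0$ elsewhere. Let $T(x,y)$ be the probability of two adjacencies under $K_1(x,y)$. On the null set where Definition~\ref{def:msg}(4) fails, use $W(x,y)W(x,\bar y)$ instead.

By Lemmas~\ref{lem:hubs} and~\ref{lem:factor}, the pair of types has law $\zeta$ under $\eta$. Setting $W=0$ elsewhere almost surely removes no adjacency. For $X_-$ this is Lemma~\ref{lem:hubs}. For hub-free edges $e$ and $f$, if $W$ is positive on their tails then $\bar e\prec f$, and Lemma~\ref{lem:components} applies.

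It remains to check that the sampling rule gives each block the law $K(e,f)$. It gives the row of an end at $x$ against a dust edge $(y,\bar y)$ the law $K_1$. This is the definition of $T$ when $s(x)>|s(y)|$, and otherwise at most one of the two entries can be nonzero. Up to exchanging $e$ and $f$, there are four cases.
\begin{enumerate}
\item If $e$ contains a hub, the block is determined by the types, by Lemma~\ref{lem:hubs}.
\item If $e$ lies in a component and $f$ is dust, the rows are independent by Lemmas~\ref{lem:cycles}(3) and~\ref{lem:factor}, as they are in the sampling rule.
\item If both lie in components, the rows are independent and so are the columns. Hence all four entries are independent.
\item If both are dust, we may reverse and exchange them so that $s(e)\ge s(f)\ge0$. The head of $e$ is then adjacent to neither end of $f$, so the block reduces to one row.\qedhere
\end{enumerate}
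\end{proof}

\section{Every multiscale graphon is a limit}\label{sec:realize}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem~\ref{thm:main}]
Fix $k$ and $\varepsilon>0$. By a diagonal argument it suffices to find, for every large $m$, a graph with $m$ edges whose $k$-sample is within $\varepsilon$ of $\bS_k(\bW)$ in total variation.

We may assume $\mu(X)<\infty$. Indeed, restricting $X$ to a large set of finite measure loses arbitrarily little $\eta$-mass, and we can replace that mass by dust on which $W=0$. In particular $\cH$ is now finite.

Construct a random weighted graph $\Gamma_N$ on the following vertices, omitting any group of measure zero:
\begin{itemize}
\item the hubs, each of weight $1$;
\item $N$ independent points from the normalized measure $\mu|_{X\setminus\cH}$, each of weight $\mu(X\setminus\cH)/N$;
\item $N$ independent pairs $y,\bar y$ with $y$ drawn from $\nu/\nu(Y)$, each point of weight $\sqrt{\nu(Y)/(2N)}$.
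\end{itemize}
Join the two points of each dust pair, and decide all other pairs by the sampling rule. Replace each vertex $v$, of weight $w_v$, by an independent set of size $\lfloor w_vt^{(1-s(v))/2}\rfloor$, and each edge by a complete bipartite graph. Call the result $\Gamma_N(t)$. As $t\to\infty$, each hub remains a single vertex and all other classes grow.

An oriented edge $uv$ of $\Gamma_N$ yields $(1+o(1))w_uw_vt^{1-(s(u)+s(v))/2}$ oriented edges. We always have $s(u)+s(v)\ge0$, so only the \emph{balanced} edges, those with $s(u)+s(v)=0$, contribute to order $t$. Hence the number of $k$-tuples of oriented edges of $\Gamma_N(t)$ with pattern $p$ is $(\Sigma_N(p)+o(1))t^k$, where
\[
\Sigma_N(p)=\sum\prod_{i=1}^kw_{u_i}w_{v_i}\,.
\]
The sum runs over $k$-tuples of balanced oriented edges of $\Gamma_N$ that have pattern $p$ when repeated non-hub vertices are regarded as distinct and non-adjacent.

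The total weight of balanced oriented edges is at most $\mu(X)^2+\nu(Y)$. The weight at any non-hub vertex is $O(1/N)$, since the only balanced edge at a dust point goes to its partner. So tuples that repeat a non-hub vertex contribute $O(1/N)$.

In the remaining tuples, a balanced pair of core points is an edge with probability $W_0$, independently of all other choices given the positions. The $2N$ oriented dust pairs each have law $\nu/\nu(Y)$ and weight $\nu(Y)/(2N)$. Therefore
\[
\E\,\Sigma_N(p)\to P[\bS_k(\bW)=p]\quad\text{as }N\to\infty\,.
\]
Moreover, $\Sigma_N(p)^2$ is the sum of $\Sigma_N(p')$ over patterns $p'$ on $[2k]$ whose two halves equal $p$. The same limit for $2k$, with the locality of $\bS(\bW)$, shows that the variance of $\Sigma_N(p)$ tends to zero.

Thus $\Sigma_N(p)\to P[\bS_k(\bW)=p]$ in probability. We can therefore fix $N$ and an outcome $\Gamma_N$ such that $\bS_k(\Gamma_N(t))$ is within $\varepsilon/2$ of $\bS_k(\bW)$ for all large $t$, and $\Gamma_N(t)$ has $(b+o(1))t$ edges for some $b>0$. Given $m$, take the largest integer $t$ for which there are at most $m$ edges, and add the missing $o(m)$ edges as isolated edges.
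\end{proof}

\section{Converging subgraph counts}\label{sec:count}

If Lemma~\ref{lem:half} gives no odd cycle, $\tau(F,G)$ is the probability of an event in $\bS_k(G)$. Odd cycles require weighting by degrees, which the sample does not reveal. We add the degrees as marks and then show that the result does not depend on them.

\subsection{Admissible markings}

A \emph{marking} of a model gives each end $a$ a mark $\delta_a\in[0,\infty]$, so that the marked model is invariant under permuting and reversing edges. An end is \emph{central} if $0<\delta_a<\infty$. Put $\omega_a=1/\delta_a$ for central ends, and $\omega_a=0$ otherwise.

\begin{definition}[\bf Admissible marking]
A marking is \emph{admissible} if it satisfies two conditions.
\begin{enumerate}
\item[(M1)] Almost surely, the partner of an end marked $\infty$ is marked $0$; an end adjacent to an end of another edge marked $0$ is marked $\infty$; and ends that coincide are marked $\infty$.
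\item[(M2)] Let $J$ be a finite index set not containing $1$ or $2$. Let $\Psi(a,b)\ge0$ depend on the marked pattern on $J$, the entries of $a,b$ against $J$, and $\delta_a,\delta_b$. If $\Psi$ vanishes unless $a$ and $b$ are central, then
\[
\E\,\Psi(1^+,1^-)=\E\bigl[\Psi(1^+,2^+)\,\omega_{1^+}\omega_{2^+}\one_{\{1^+\sim2^+\}}\bigr]\,.
\]
\end{enumerate}
\end{definition}

Fix $F$, $k$ and $q$ as in Lemma~\ref{lem:half}. Assign edges $1,\ldots,k$ to the star edges, and the tails of edges $k+1,\ldots,k+q$ to the cycle vertices. Let $\mathcal E$ be the event that this defines a homomorphism from $F$, and put
\begin{equation}\label{eq:Phi}
\Phi=\E\Bigl[\one_{\mathcal E}\prod_{j=k+1}^{k+q}\omega_{j^+}\Bigr]\,.
\end{equation}

\begin{lemma}\label{lem:marks}
All admissible markings of a simple model with the switching property give the same value of $\Phi$.
\end{lemma}

\begin{proof}
Use the notation of Section~\ref{sec:structure}, and let $\hat Z$ be $Z$ together with the reference marks. Apply Lemma~\ref{lem:contract} as before, with $A$ a finite set of reference marks, $V=Z$ and $R'=R\cup\mathbb N$. This shows that the unmarked pattern has the same law given $\hat Z$ as given $Z$. Apply it again with $A=(\delta_{i^+},\delta_{i^-})$, $V=(\hat Z,\xi_i)$ and $R'$ containing all indices except $i$. This shows that, given $\hat Z$ and $\xi_i$, the marks of edge $i$ are independent of everything else.

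Condition on a typical $\hat Z$. Let $a^*(x)=\E[\omega_{1^+}\mid x_{1^+}=x]$, and let $\zeta^*$ be the law of $\xi_1$ on the event that both ends are central. Letting $J$ increase to $R$ in (M2) gives the equality in
\begin{equation}\label{eq:star}
W(x,y)\,a^*(x)a^*(y)\,d\pi^2=d\zeta^*\le d\zeta_0\,.
\end{equation}
The inequality holds because hubs are marked $\infty$. Extend $a_C$ by zero outside $X_C$. We claim that, for odd $\ell\ge3$ and $\pi^\ell$-almost every closed walk $x_1,\ldots,x_\ell$ with all $W(x_i,x_{i+1})>0$,
\begin{equation}\label{eq:odd}
\prod_{i=1}^\ell a^*(x_i)=\sum_{C=\bar C}\ \prod_{i=1}^\ell a_C(x_i)\,.
\end{equation}

\emph{Step 1: where the left side is positive, the walk lies in one $X_C$ with $C=\bar C$.} By \eqref{eq:star}, a $\zeta_0$-null set is also $\pi^2$-null within the region where $W(x,y)a^*(x)a^*(y)>0$. Since $(x_i,x_{i+1})\in D(x_{i+2})$, we may use \eqref{eq:trans} to get $D(x_i)\subseteq D(x_{i+2})$ for all $i$. As $\ell$ is odd, all $x_i$ lie in one class, and up to a null set this class has positive $\pi$-measure.

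Suppose a class $A$ carries a positive measure of such walks. Then $C=A\times A$ is a cell by \eqref{eq:star}. It contains a positive measure of pairs $e\prec f$, because a nonzero graphon has positive density of three-edge paths. By Lemma~\ref{lem:components} it is a component. Finally, $\zeta_0$-almost every pair in $C$ lies in $X_C^2$, so almost every such walk lies in $X_C$.

\emph{Step 2: if $C=\bar C$, edges with type in $C$ have central ends.} Let $E_0$ be the set of hub-free types $e$ for which the head is marked $0$ with positive probability. Let $E_1\subseteq E_0$ consist of those whose marks are almost surely $(\infty,0)$. If $e\in E_0$ and $W$ is positive between the head of $e$ and the tail of $f$, then (M1) gives $f\in E_1$, apart from a null set of pairs. By induction along alternating paths, $f\in E_1$ for almost all $e\prec f$ with $e\in E_0$.

So $\zeta_0(E_0\cap C)>0$ would put almost all of $C$ in $E_1$. This is impossible, because $C$ is invariant under reversal. Hence neither end is marked $0$, and by (M1) neither is marked $\infty$.

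\emph{Step 3: if $C=\bar C$, then $a^*=a_C$ on $X_C$.} By Step 2, $\zeta^*=\zeta_0$ on $C$. Thus $\theta=a^*/a_C$ satisfies $\theta(x)\theta(y)=1$ for almost all $x,y\in X_C$ with $W(x,y)>0$. So $\theta$ takes the same value at the tails of consecutive sampled edges of an alternating path within $C$. By Lemma~\ref{lem:components}, almost every alternating path between two members of $C$ stays in $C$. Since $e\prec f$ for almost all $e,f\in C$, the function $\theta$ is almost everywhere constant, and hence equal to $1$.

Steps 1 and 3 prove \eqref{eq:odd}. Given $\hat Z$, the expectation in \eqref{eq:Phi} is the integral of $P[\mathcal E\mid\text{types}]$ with respect to $\zeta^k\times(a^*\pi)^q$, by Lemma~\ref{lem:types}(3). The integrand vanishes unless $W>0$ along each odd cycle. By \eqref{eq:odd}, the integral depends only on $Z$ and the unmarked model.
\end{proof}

\subsection{Degrees as marks}

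\begin{proof}[Proof of Theorem~\ref{thm:count}]
Suppose $G_n\to\bW$. Mark each vertex $v$ by $\deg v/\sqrt M$. The tail of a sampled edge equals $v$ with probability $\deg v/M$, so for a finite graph the expression \eqref{eq:Phi} equals $\tau(F,G)$. Pass to any subsequence along which the marked samples converge in law.

The limiting marking is admissible. In a finite graph,
\[
\E[\delta_{1^+}\delta_{1^-}]\le1,\qquad
P[1^+\sim2^+,\ \delta_{1^+}\delta_{2^+}<\varepsilon]\le\varepsilon,\qquad
P[1^+=2^+,\ \delta_{1^+}<t]\le\frac{t}{\sqrt M}\,.
\]
These bounds give (M1) in the limit. The identity (M2) is exact in a finite graph, since both sides give weight $1/M$ to each oriented edge. It passes to the limit for continuous $\Psi$ supported where $\delta_a,\delta_b$ lie in a compact subset of $(0,\infty)$. These functions determine the two measures, so (M2) holds.

Next we control very large and very small marks. The number of closed walks of length $2j+1$ starting at $v$ is at most $M^j$, and also at most $(\deg v)^2M^{j-1}$. At most $\varepsilon\sqrt M$ vertices have degree above $\sqrt M/\varepsilon$. The sum of $(\deg v)^2$ over vertices of degree below $\varepsilon\sqrt M$ is at most $\varepsilon M^{3/2}$. So at most $2\varepsilon M^{j+1/2}$ of these walks start at a vertex with mark outside $[\varepsilon,1/\varepsilon]$.

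Bounding the other components of the decomposition by $\hom(C_\ell,G)\le M^{\ell/2}$ and by $M$ for each star edge, we see that homomorphisms with such a cycle vertex contribute at most $2q\varepsilon$ to $\tau(F,G)$. Inserting a continuous cutoff and letting $\varepsilon\to0$ shows that $\tau(F,G_n)$ tends, along the subsequence, to the value $\Phi$ of the limiting marking.

Now mark $\bS(\bW)$ directly. Give the mark $\infty$ to ends of positive scale, the mark $\delta(x)=\int W_0(x,y)\mu(dy)$ to ends at $x\in X_0$, and the mark $0$ to all others. The tail marginal of $\eta$ on $X_0$ is $\delta\mu$, so almost surely the central ends are exactly those in $X_0$. Condition (M1) follows from Definition~\ref{def:msg}. In (M2), both sides place the two ends according to $W\,d\mu^2$ on $X_0^2$ and then join them to $J$ by the same rule. So this marking is admissible, and its value of $\Phi$ is $\tau(F,\bW)$. By Lemma~\ref{lem:marks}, $\tau(F,G_n)\to\tau(F,\bW)$.

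Finally, by inclusion--exclusion, $\ind(F,G)$ is a fixed linear combination of numbers $\hom(F',G)$, where $F'$ arises from $F$ by adding edges and merging vertices. These operations do not increase $\rho^*$. So convergence of all $\tau(F',G_n)$ implies convergence of $\ind(F,G_n)/M^\kappa$ for every $\kappa\ge\rho^*(F)$. The case $\kappa=\rho^*(F)$ is the claim on induced counts. A graph covered by $k$ edges has $\rho^*\le k$, so the case $\kappa=k$ and \eqref{eq:sample} show that the samples converge.
\end{proof}

\section{Densities, extremal problems and spectra}\label{sec:consequences}

\subsection{Which densities occur}

If $F$ has a perfect matching, then $\rho^*(F)=|V(F)|/2$. For a real parameter $f$ defined on such graphs, put
\[
f^\dagger(F)=\sum_{F'\supseteq F,\ V(F')=V(F)}(-1)^{|E(F')\setminus E(F)|}f(F')\,.
\]
The next result is the characterization of Lov\'asz and Szegedy (2006), with the edge $K_2$ in place of the vertex $K_1$.

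\begin{corollary}
There is a sequence with $m\to\infty$ and $\tau(F,G_n)\to f(F)$ for all $F$ with a perfect matching if and only if $f(K_2)=1$, $f$ is multiplicative over disjoint unions, and $f^\dagger\ge0$.
\end{corollary}

\begin{proof}
Label $F$ by $[k]^\pm$ along a perfect matching. Then $\tau(F,G)$ is the probability that the adjacency relation among the sampled ends contains $F$. Necessity follows by inclusion--exclusion.

Conversely, give each graph $F$ on $[k]^\pm$ that contains this matching the probability $f^\dagger(F)$. By M\"obius inversion, the probability of containing $F$ is $f(F)$. Multiplicativity and $f(K_2)=1$ show that these laws have total mass one, are consistent in $k$, and define a local model. The model is simple. It has the switching property because $f^\dagger(F)$ does not depend on a choice of matching. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Extremal problems}

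Let $p$ be a pattern on $[k]$, and let $N\ge k$. For a graph $F$ whose smallest edge cover has $N$ edges, choose a uniformly random cover $c:[N]^\pm\to V(F)$. Let $u_N(p)$ be the maximum, over the finitely many such $F$, of the probability that $(F,c)$ restricts to $p$.

\begin{corollary}\label{cor:extremal}
Let $\varphi(G)$ be a finite real linear combination of normalized counts $\tau(F,G)$ and $\ind(F,G)/M^{\rho^*(F)}$.
\begin{enumerate}
\item The maximum of $\varphi$ over graphs with $m$ edges converges as $m\to\infty$, and the limit is attained by a multiscale graphon.
\item The maximum of $P[\bS_k(G)=p]$ over graphs with $m$ edges converges, and the numbers $u_N(p)$ decrease to the same limit. This limit is computable to any precision from $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take maximizers approaching the upper limit, and pass to a subsequence converging to some $\bW$. Theorem~\ref{thm:main} gives graphs converging to $\bW$ with every number of edges. This proves convergence in (2), and with Theorem~\ref{thm:count} it proves (1). Let $u$ be the limit in (2).

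The laws on patterns on $[N]$ that are invariant under changing the cover and repeat no edge are exactly the mixtures of the laws defining $u_N$. Indeed, a graph with a smaller edge cover has a cover by $N$ edges that repeats one. The restriction of such a law to $[N-1]$ is of the same kind, since we can change the cover on $[N-1]$ while keeping edge $N$. Hence $u\le u_N\le u_{N-1}$. A subsequential limit of the optimal laws is a simple model with the switching property. It is a mixture of models $\bS(\bW)$, so $\lim u_N\le u$.

The $u_N$ are computable upper bounds. For lower bounds, enumerate the limits of the blow-ups in Section~\ref{sec:realize} with rational weights and scales. Their supremum is $u$, because the limit of a blow-up is continuous in the weights, and the scales enter only through finitely many rational linear equations and strict inequalities.
\end{proof}

Chao et al.\ (2025) define the edge inducibility of $F$ as the upper limit of the maximum of $\ind(F,G)/M^{\rho^*(F)}$. By (1), it is a limit for every $F$. Part (2) computes it whenever $F$ has an edge cover of size $\rho^*(F)$. This includes all bipartite graphs and all graphs with a perfect matching.

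\subsection{Spectra}

The kernel $W_0$ defines a Hilbert--Schmidt operator on $L^2(X,\mu)$, since $\int W_0^2\le1$. List positive and negative eigenvalues separately by decreasing absolute value, padding with zeros.

\begin{corollary}\label{cor:spectrum}
If $G_n\to\bW$, then each adjacency eigenvalue of $G_n$, divided by $\sqrt M$, converges to the corresponding eigenvalue of $W_0$.
\end{corollary}

\begin{proof}
We claim that $\tau(C_\ell,\bW)=\operatorname{tr}W_0^\ell$ for $\ell\ge3$. For odd $\ell$, both sides are the same integral over $X_0^\ell$. For even $\ell$, the scales around the cycle sum to zero, and each edge has a nonnegative scale sum. So each edge has scale sum zero, which excludes dust and proves the claim.

Writing $\lambda_i$ for the normalized eigenvalues of $G_n$, we have $\tau(C_\ell,G_n)=\sum_i\lambda_i^\ell$. By Theorem~\ref{thm:count}, the measures on $[-1,1]$ with mass $\lambda_i^4$ at each $\lambda_i$ converge in moments, and hence weakly, to the corresponding measure for $W_0$. The result follows.
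\end{proof}

\section{Line graphs, mixtures and graphexes}\label{sec:examples}

\subsection{What the line graph sees}

Suppose $G_n\to\bW$. Two sampled edges meet exactly when they contain the same hub, and no sampled edge contains two hubs. So $L(G_n)$ converges to the union of cliques with masses $2\eta(\{h\}\times\Omega)$, for $h\in\cH$. This is the first of three increasingly weak conditions for a non-trivial limit.
\begin{enumerate}
\item The hubs carry positive edge measure exactly when $\sum_v(\deg v)^2$ has order $m^2$. This is the square-degree property of Kandanaarachchi and Ong (2024).
\item The core carries positive edge measure exactly when the largest eigenvalue has order $\sqrt m$, by Corollary~\ref{cor:spectrum}.
\item The model differs from an induced matching exactly when $\sum_{uv\in E}\deg u\,\deg v$ has order $m^2$. Indeed, this sum equals $\frac12M^2P[1^+\sim2^+]$, and $1^+=2^+$ implies $1^+\sim2^-$.
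\end{enumerate}
Paths and cycles satisfy none of these conditions.

For an example that satisfies only the third, join distinct $i,j\in[n]$ when $ij\le n$. Here $M\sim n\log n$, and the maximum degree is $o(m)$. For a random oriented edge $(i,j)$, the ratio $\log i/\log n$ is asymptotically uniform on $[0,1]$, and $\log(ij)/\log n\to1$ in probability. Put $y=1-2\log i/\log n$. The limit is then pure dust on $(-1,1)$ with uniform measure, $\bar y=-y$, $s(y)=y$ and $W(y,y')=\one_{\{y+y'>0\}}$. Both the ordinary graphon and the graphon of the line graph are zero.

\subsection{$(U,W)$-mixtures}

Consider the disjoint mixtures of Kandanaarachchi and Ong (2025). The dense part converges to a graphon $W\ne0$. The sparse part is a star forest whose stars hold limiting proportions $p_1,p_2,\ldots$ of its edges, with $\sum_jp_j=1$. Suppose the stars contain a limiting fraction $\gamma$ of all edges.

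Apply \eqref{eq:sample} to each part. The limit has $W$ at scale $0$, with Lebesgue measure multiplied by $\sqrt{(1-\gamma)/\|W\|_1}$. For each $j$ it also has a hub, adjacent only to its own point of mass $\gamma p_j/2$ at scale $-1$.

\subsection{Graphexes}

Let $(W,S,I)$ be a graphex on $\mathbb R_+$ with $\|W\|_1+2\|S\|_1+2I=1$. Its graph $G_t$ has a Poisson set of vertices of intensity $t\,dx$, joined with probabilities $W$. A vertex at $x$ receives $\mathrm{Poisson}(tS(x))$ leaves, and $\mathrm{Poisson}(t^2I)$ isolated edges are added.

Let $\bW$ have the core $(\mathbb R_+,dx)$ at scale $0$. Its dust consists of centres $(\mathbb R_+,S(x)dx)$ at scale $1/2$, their partner leaves at scale $-1/2$, and two partner points of mass $I$ each at scale $0$. Use the kernel $W$ among core points and centres, and zero elsewhere. Put $T=0$.

\begin{proposition}
As $t\to\infty$, $G_t\to\bW$ in probability.
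\end{proposition}

\begin{proof}
For a pattern $p$ on $[k]$ with distinct ends, let $N_p(t)$ count the tuples of oriented edges with pattern $p$. The Mecke formula gives $\E N_p(t)=t^{2k}P[\bS_k(\bW)=p]$.

Keeping each vertex of $G_t$ with probability $1/t$ produces a copy of $G_1$, up to isolated vertices. So the variables $N_p(t)/t^{2k}$ are conditional expectations of copies of $N_p(1)$, and are uniformly integrable. Also $M/t^2\to1$ in probability, by truncating $W$ and $S$ and applying Chebyshev's inequality. Hence $\E[N_p(t)/M^k]\to P[\bS_k(\bW)=p]$.

These limits sum to one, so patterns with equal ends are negligible. The same limit for $2k$, with locality, shows that the variances tend to zero.
\end{proof}

So mixtures and graphexes are instances of one object, and they share its core at scale $0$. Their stars occupy different parts of it. The stars of a mixture are centred at hubs, whereas the star function of a graphex contributes dust.

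\section{Further questions}

Patterns and the switching property make sense for $r$-uniform hypergraphs, with ordered edges in place of oriented ones. There the symmetry is no longer sufficient.

\begin{proposition}\label{prop:hyper}
There is a local, simple 3-uniform model with the switching property that is not a limit of edge samples.
\end{proposition}

\begin{proof}
Take disjoint triples and colour each red or blue by a fair coin. Add every triple made of two vertices of one red triple and one blue vertex, and then forget the colours. A perfect matching that used an added triple could not cover the third vertex of its red triple. So each finite sample has a unique perfect matching, and the switching property holds.

Suppose this model is a limit of hypergraphs with $M$ ordered edges. Let $\pi_1$ and $\pi_2$ be the one- and two-vertex marginals of a random ordered edge. For independent edges $(x_1,x_2,x_3)$ and $(z_1,z_2,z_3)$, put $R_1=M\pi_2(x_2,x_3)\pi_1(z_1)$, and define $R_2,R_3$ cyclically. By Cauchy--Schwarz,
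\[
\E\Bigl[M\sqrt{\pi_2(x_1,x_2)\pi_2(x_2,x_3)\pi_2(x_3,x_1)}\Bigr]\le1\,.
\]
Also $\E[M\pi_1(z_1)\pi_1(z_2)\pi_1(z_3)]\le1$. Hence $\E\sqrt{R_1R_2R_3}\le1$, and $P[\min_iR_i>4]\le1/8$.

With probability $1/4-o(1)$, the triple $x_2x_3z_1$ and its two cyclic shifts are edges. By symmetry, the set $\mathcal B$ of pairs $(b,z)$ that form an edge and satisfy $M\pi_2(b)\pi_1(z)\le4$ has $\pi_2\times\pi_1$-measure at least $1/24-o(1)$. As a weighted bipartite graph, $\mathcal B$ therefore has four-cycle density at least $24^{-4}-o(1)$.

Each member of $\mathcal B$ is sampled with probability $1/M\ge\pi_2(b)\pi_1(z)/4$. So, with probability bounded away from zero, two sampled edges $(b,z)$ and $(b',z')$ have both $(b,z')$ and $(b',z)$ as edges. This never happens in the model.
\end{proof}

The obstruction is a Loomis--Whitney inequality. Do entropy inequalities, together with switching, describe all hypergraph limits?

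For graphs, several questions remain. The representation is not unique: the scales can be reparametrized, and the measures at two opposite nonzero scales other than $\pm1$ can be multiplied by reciprocal constants. We have not classified the multiscale graphons that give the same model. Our proof also gives no explicit rate for the convergence of $u_N$ in Corollary~\ref{cor:extremal}. Is the error polynomial in $1/N$? Finally, edge samples cannot distinguish paths or cycles from matchings. One could also explore the neighbourhood of each sampled edge, and ask whether the failure of the Aldous--Lyons conjecture is then the only new obstruction.

\section*{References}
\small

Ahmed, N. K., Neville, J. and Kompella, R. (2014). Network sampling: from static to streaming graphs. \textit{ACM Trans. Knowl. Discov. Data} 8.

Alon, N. (1981). On the number of subgraphs of prescribed type of graphs with a given number of edges. \textit{Israel J. Math.} 38.

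Austin, T. (2008). On exchangeable random variables and the statistics of large graphs and hypergraphs. \textit{Probab. Surv.} 5.

Bernton, E., Ghosal, P. and Nutz, M. (2022). Entropic optimal transport: geometry and large deviations. \textit{Duke Math. J.} 171.

Borgs, C., Chayes, J. T., Cohn, H. and Holden, N. (2018). Sparse exchangeable graphs and their limits via graphon processes. \textit{J. Mach. Learn. Res.} 18.

Borgs, C., Chayes, J. T., Cohn, H. and Veitch, V. (2019). Sampling perspectives on sparse exchangeable graphs. \textit{Ann. Probab.} 47.

Bowen, L., Chapman, M., Lubotzky, A. and Vidick, T. (2024). The Aldous--Lyons conjecture I: subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M. and Vidick, T. (2025). The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.

Caron, F. and Fox, E. B. (2017). Sparse graphs using exchangeable random measures. \textit{J. R. Stat. Soc. B} 79.

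Chao, T.-W., Cohen Antonir, A., Li, A. and Yu, H.-H. H. (2025). Edge inducibility via local directed graphs. arXiv:2509.24064.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. \textit{J. Amer. Statist. Assoc.} 113.

Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. \textit{Israel J. Math.} 105.

Hladk\'y, J. and Savick\'y, P. (2025). Digraphons: connectivity and spectral aspects. Preprint.

Janson, S. (2016). Graph limits and hereditary properties. \textit{European J. Combin.} 52.

Kallenberg, O. (2005). \textit{Probabilistic Symmetries and Invariance Principles}. Springer.

Kandanaarachchi, S. and Ong, C. S. (2024). Graphons of line graphs. arXiv:2409.01656.

Kandanaarachchi, S. and Ong, C. S. (2025). Graphon mixtures. arXiv:2505.13864.

Kuang, P., Sun, S., Wang, Y. and Zeng, J. (2026). Subhypergraph counts and proofs of two conjectures of Alon. arXiv:2606.18321.

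Levin, E. and Chandrasekaran, V. (2025). Limits of weighted graphs via random quotients. arXiv:2512.23149.

Lov\'asz, L. and Szegedy, B. (2006). Limits of dense graph sequences. \textit{J. Combin. Theory Ser. B} 96.

Orbanz, P. (2017). Subsampling large graphs and invariance in networks. arXiv:1710.04217.

Schrijver, A. (2003). \textit{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

Th\"ornblad, E. (2016). Decomposition of tournament limits. arXiv:1604.04271.

Veitch, V. and Roy, D. M. (2015). The class of random graphs arising from exchangeable random measures. arXiv:1512.03099.

Zeng, J. (2026). Finite-kernel extremizers in sparse extremal graph counting. arXiv:2606.23737.

\end{document}
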